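# Almost Global Tracking of Bounded-Rate Attitude Trajectories with Linear Periodic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear feedback is commonly held to be necessary for almost global tracking of general attitude trajectories. We examine this for controllers that add, to the reference torque, a feedback that is linear in the quaternion and angular velocity differences, with coefficients independent of the reference. No such controller tracks every trajectory, and no time-invariant one stabilizes every constant attitude. However, given bounds on the reference rate and the inertia, one memoryless linear law with periodic gains tracks every admissible reference, exponentially and from almost every initial state. For proportional-derivative laws with sufficiently large constant damping, we also determine the least attitude gain that permits tracking and, in a stated range of gains, the best convergence rate. For quaternion feedback both are found up to factors depending only on the ratio of the inertia bounds. The results also hold for feedback from body-frame direction measurements.

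## I. Introduction

Almost global attitude tracking is usually obtained by feeding back a multiplicative error, formed from quaternions [2] or rotation matrices [3]. Continuous time-invariant feedback cannot remove the qualifier "almost" [4]. Even the simplest of these laws multiplies the measured attitude by the reference attitude, so it does not obey superposition. The quaternion difference serves as the error in [5], inside a nonlinear model-based controller.

Less is known about linear controllers. Quaternion regulators with constant gains stabilize one fixed attitude almost globally [6], [7]. The linear designs of [8] are local and are built around a given target. For manipulators, classical PID control with scalar gains was recently shown not to be global in general [9]. Mitikiri [1] draws attention to how little is known about the limits and performance of linear attitude control, and studies the neutral stability of motions with a constant quaternion difference. That paper regards the need for nonlinear control in almost global tracking as settled.

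In this paper, we determine in what sense that view is correct, for controllers whose coefficients do not depend on the reference. Section III proves three limits: constant coefficients fail, the attitude gain must exceed a threshold, and the convergence rate is at most quadratic in a small gain. Section IV contains the main result. An explicit linear periodic law tracks all references of bounded rate almost globally, for all inertias in a given range. Section V shows that, with sufficient damping, this law attains both quantitative limits up to constant factors. Exact tracking uses the reference torque as feedforward. Without it, we obtain arbitrarily small errors when the reference acceleration is also bounded.

The design rests on the effect that stabilizes Kapitza's pendulum [10], developed for mechanical control systems in [11], [12]. Extremum seeking on Lie groups uses this effect to obtain practical stability from a measured cost function [13]. Periodic gains are also known to overcome obstructions to the simultaneous stabilization of linear plants [14]. Here the feedback is linear, the convergence is exact and almost global with no bound on the initial spin, and the gain is of optimal order.

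## II. Notation and Terminology

As in [1], $\check q\in S^3$ is the attitude quaternion, $\omega$ the body angular velocity, $J$ the inertia and $n$ the torque:
$$\dot{\check q}=\tfrac12\check q\otimes\omega,\qquad J\dot\omega=J\omega\times\omega+n. \tag{1}$$
A *reference* is a solution $(\check p,\nu,n_d)$ of (1) on $[0,\infty)$ with continuous torque $n_d$. We call the body and the reference *admissible* if
$$(j/\kappa)I\le J\le jI,\qquad |\nu|\le\bar\nu,\qquad|\dot\nu|\le\bar a. \tag{2}$$
Here $j,\bar\nu>0$ and $\kappa\ge1$ are finite, and $0<\bar a\le\infty$.

The attitude enters the controller through a unit vector $y(\check q)\in\mathbb R^N$ of either of two kinds.

- *Quaternion:* $y=\check q$.
- *Directions:* $y$ stacks the vectors $\check q^{-1}\otimes a_l\otimes\check q$. The $a_l\in\mathbb R^3$ are fixed, $\sum|a_l|^2=1$, and $\sum a_la_l^T$ has distinct eigenvalues. This measurement does not distinguish $\check q$ from $-\check q$, so the feedback is defined on $SO(3)$.

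In both cases $\dot y=\Lambda(\omega)y=Y(\check q)\omega$, where the matrix $\Lambda$ is linear in $\omega$, the matrix $Y$ is linear in $y$, and $\|Y\|\le1$. Define
$$r=y(\check q)-y(\check p),\qquad\tilde\omega=\omega-\nu,\qquad\check e=\check q\otimes\check p^{-1}=(e_0,e_{\rm v}).$$
Then $\frac12|r|^2=\Psi(\check e)$, where respectively
$$\Psi=1-e_0\qquad\text{or}\qquad\Psi=2e_{\rm v}^T\Big(I-\sum a_la_l^T\Big)e_{\rm v}.$$
The second function is a positive semidefinite quadratic form on $\mathbb R^4$ with four distinct eigenvalues. In both cases, therefore, $\Psi$ has finitely many critical points on $S^3$, all nondegenerate, and its only local minima are its zeros.

Define $\nabla\Psi\in\mathbb R^3$ by $\dot\Psi=w^T\nabla\Psi$ when $\dot{\check e}=\frac12\check e\otimes w$. Let $R$ be the rotation matrix of $\check p$, so that $\dot R=R[\nu\times]$. Differentiating $\frac12|r|^2$ at fixed $\check p$ gives
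$$Y(\check q)^Tr=R^T\nabla\Psi(\check e). \tag{3}$$

A *linear controller* has the form
$$\dot\xi=A_c\xi+B_1r+B_2\tilde\omega,\qquad n=n_d+C_c\xi+D_1r+D_2\tilde\omega. \tag{4}$$
Its state $\xi$ has any finite dimension. Its matrices are continuous functions of time that do not depend on the reference. A *linear PD law* is the special case
$$n=n_d-k\tilde\omega+G(t)r, \tag{5}$$
with *damping* $k>0$ and *gain* $\Gamma=\sup_t\|G(t)\|$.

A reference is *tracked locally* if $(r,\tilde\omega,\xi)\to0$ uniformly over all initial states in some neighborhood of $(\check p(0),\nu(0),0)$. It is *tracked almost globally at rate* $\lambda>0$ if both of the following hold:

- The zero error is locally exponentially stable at rate $\lambda$, uniformly in the initial time.
- For each initial time, the error tends to zero from all initial states outside a set of measure zero.

Almost global tracking implies local tracking.

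## III. Limits of Linear Difference Feedback

### A. Constant Coefficients

**Theorem 1.** For every body and every controller (4) with constant matrices, some constant reference is not tracked locally.

*Proof.* For constant $\check p$, the closed-loop equilibria are given by $\omega=0$ and
$$\begin{bmatrix}D_1\\B_1\end{bmatrix}r+\begin{bmatrix}C_c\\A_c\end{bmatrix}\xi=0.$$
If the second matrix has a kernel, the desired equilibrium is not isolated and we are done. Otherwise, fixed invertible row operations reduce these equations to $Lr=0$ and $\xi=L'r$, with $L\in\mathbb R^{3\times N}$.

Write $\check q=\check p\otimes\exp(\vartheta/2)$, and let $\mathcal A_p$ be the closed-loop Jacobian in the variables $(\vartheta,\omega,\xi)$. Its first block row is $[0\;I\;0]$. The same row operations give
$$\det(-\mathcal A_p)=\beta\det\big(LY(\check p)\big),$$
with $\beta\ne0$ independent of $\check p$. The last determinant is the Jacobian determinant of $Ly:S^3\to\mathbb R^3$, so its integral over $S^3$ vanishes by Stokes' theorem.

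If it is not identically zero, then $\det(-\mathcal A_p)<0$ for some $\check p$. The matrix $\mathcal A_p$ then has a positive eigenvalue, and an unstable equilibrium of an autonomous system cannot attract a neighborhood uniformly.

If it is identically zero, choose $\check p$ where $LY$ has maximal rank. By the constant rank theorem, $Lr=0$ on a curve through $\check p$. The desired equilibrium is then a limit of equilibria with a constant nonzero difference. ∎

### B. A Gain Threshold

Define the *free motions* of a controller (4) as the solutions of (1) with
$$\dot\xi=A_c\xi+B_1y(\check q)+B_2\omega,\qquad n=C_c\xi+D_1y(\check q)+D_2\omega,$$
starting from $(\check q_{\rm in},0,0)$, where $\check q_{\rm in}\in S^3$. They exist for all time, because the gyroscopic term drops out of the derivative of $|J\omega|^2+|\xi|^2$. Each free motion is itself a reference.

By superposition, tracking all of them would force them to converge to one another. The resulting obstruction is related to that of [4] and to the contractibility of contraction regions [15].

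**Theorem 2.** For every body, every linear controller fails to track one of its free motions locally. In particular, let $k\ge j\bar\nu$. If a law (5) locally tracks every admissible reference of even one admissible body, then
$$\Gamma>\frac{\min\{j\bar a,\;k\bar\nu\}}{3\kappa^2}. \tag{6}$$

*Proof.* Take two free motions and subtract their controller equations. The result says that the second is the closed-loop response under (4) when the first is the reference. The controller state of this response is the difference of the two controller states.

Suppose that every free motion is tracked locally. Then every point of $S^3$ has a neighborhood whose image under $\check q_{\rm in}\mapsto y(\check q(t))$ has diameter tending to zero. Since $S^3$ is compact and connected, the same holds for the image of all of $S^3$. But $\check q_{\rm in}\mapsto\check q(t)$ is homotopic to the identity and hence onto. Since $y$ is not constant, this is a contradiction.

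The free motions of (5) satisfy $\frac{d}{dt}|J\omega|\le-(k/j)|J\omega|+\Gamma$. Hence $|J\omega|\le j\Gamma/k$ and $|\omega|\le\kappa\Gamma/k$. If (6) fails, then $|\omega|\le\bar\nu$ and
$$|\dot\omega|\le\frac\kappa j\Big(\frac{j\Gamma\bar\nu}{k}+\kappa\Gamma+\Gamma\Big)\le\frac{3\kappa^2\Gamma}{j}\le\bar a.$$
All free motions are then admissible, and one of them is not tracked. ∎

### C. Neutral Stability to First Order in the Gain

**Theorem 3.** Let $J=jI$ and $\Gamma\le k^2/(4j)$. If (5) makes every constant reference locally exponentially stable at rate $\lambda$, then $\lambda\le4j\Gamma^2/k^3$.

*Proof.* Measure time in units of $j/k$ and torque in units of $k^2/j$, so that $j=k=1$ and $\Gamma\le\frac14$. The linearization at $\check p$ is
$$\ddot\vartheta+\dot\vartheta=M_p\vartheta,\qquad M_p=G(t)Y(\check p).$$
Solve $\dot\Pi=-\Pi-\Pi^2+M_p$ with $\Pi(0)=0$. Since $-2\Gamma+4\Gamma^2+\Gamma\le0$, scalar comparison gives $\|\Pi\|\le2\Gamma$ for all time.

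Every solution of $\dot\vartheta=\Pi\vartheta$ solves the linearization. The fundamental matrix $\Phi_p$ of this first-order equation satisfies
$$\log\det\Phi_p(t)=\int_0^t\operatorname{tr}\big(M_p-\Pi^2-\dot\Pi\big)\ \ge\ \int_0^t\operatorname{tr}M_p-12\Gamma^2t-6\Gamma.$$
Average over the eight unit quaternions having a single nonzero component. For both measurements the average of $y(\check p)$ is zero, and so the average of $M_p$ is zero.

Exponential stability at rate $\lambda$ passes to the linearization, giving $\log\det\Phi_p(t)\le-3\lambda t+\text{const}$. Thus $\lambda\le4\Gamma^2$. Restoring the units gives the claim. ∎

## IV. Attitude Control Design

### A. The Control Law

Let $K(\theta)$ be a $3\times N$ matrix whose entries are distinct members of the list
$$\sqrt2\cos\theta,\ \ \sqrt2\sin\theta,\ \ \sqrt2\cos2\theta,\ \ \sqrt2\sin2\theta,\ \dots$$
Six harmonics suffice for quaternion feedback. A prime will denote $d/d\theta$, and $\langle\cdot\rangle$ the mean over a period. The entries are orthonormal, so
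$$\langle KMK\rangle=M^T,\qquad\langle Krr^TK^T\rangle=|r|^2I \tag{7}$$
for all $M\in\mathbb R^{N\times3}$ and $r\in\mathbb R^N$. The proposed law is
$$\boxed{\,n=n_d-k(\omega-\nu)+gK'(\Omega t)\,r\,} \tag{8}$$

The oscillating torque makes the body vibrate, and the vibration reappears in $r$ multiplied by $Y(\check q)$. The first identity in (7) then transposes $Y$. In this way the body forms the product (3), which a nonlinear controller would have to compute. The resulting stiffness has the scale
$$k_{\rm p}=\frac{g^2}{j\Omega^2}.$$

**Theorem 4.** There is a constant $C\ge\kappa$, depending only on $\kappa$, $y$ and $K$, with the following property. Suppose that
$$k\ge\kappa j\bar\nu,\qquad\Omega\ge\frac{Ck}{j},\qquad Cj\min\{\bar a,\Omega\bar\nu\}\le g\le\frac{k\Omega}{C}. \tag{9}$$
Then, for every admissible body and reference:

(a) The law (8) tracks the reference almost globally at rate $k_{\rm p}/(Ck)$.

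(b) If a continuous disturbance torque $\tau(t)$ with $\sup|\tau|\le k_{\rm p}/C$ is added to (1), then almost every initial state yields
$$\limsup_{t\to\infty}|r|\le C\sup|\tau|/k_{\rm p}.$$

The conditions (9) can always be met, even when $\bar a=\infty$. It suffices to take $k\ge C^2j\bar\nu$, $\Omega=Ck/j$ and $g=k^2/j$. The rest of this section proves the theorem.

### B. Slow Dynamics

Normalize $j=k=1$ as in Theorem 3, and set
$$\mu=1/C,\qquad\delta=1/\Omega,\qquad\varepsilon=g/\Omega,\qquad\sigma=\min\{\delta\bar a,\bar\nu\}.$$
Then $k_{\rm p}=\varepsilon^2$, and the hypotheses become
$$\bar\nu\le1/\kappa,\qquad\delta\le\mu,\qquad\varepsilon\le\mu,\qquad\sigma\le\mu\varepsilon,\qquad|\tau|\le\mu\varepsilon^2. \tag{10}$$
We must show that a sufficiently small $\mu$ works. From here on, the positive constants $c$ and those implied by $O(\cdot)$ depend only on $\kappa$, $y$ and $K$. In particular, they do not depend on $\varepsilon$.

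With $m=J\tilde\omega$, the exact error dynamics are
$$\begin{aligned}\dot{\check e}&=\tfrac12\check e\otimes(RJ^{-1}m),\qquad\dot r=\Lambda(\nu)r+Y(\check q)J^{-1}m,\\ \dot m&=A(\nu)m+m\times J^{-1}m+\varepsilon\Omega K'(\Omega t)r+\tau,\end{aligned} \tag{11}$$
where
$$A(\nu)m=m\times\nu+J\nu\times J^{-1}m-J^{-1}m.$$
Since $I\le J^{-1}\le\kappa I$, we have $|J^{-1}m\times m|\le\frac12(\kappa-1)|m|^2$. Therefore
$$m^TA(\nu)m\le-\tfrac12|m|^2. \tag{12}$$

The following lemma is derived in the appendix. A *target point* is a state $(\check e,0)$ with $\Psi(\check e)=0$.

**Lemma 5.** For small $\mu$, all solutions of (11) exist for all forward time. There is a time-dependent diffeomorphism $(\check e,m)\mapsto(\check f,\eta)$ of $S^3\times\mathbb R^3$ with these properties.

1. It fixes the target points. For fixed parameters, it and its inverse are Lipschitz uniformly in time. Its first component is a map $\check e\mapsto\check f$ within $O(\mu)$ of the identity in $C^1$.
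2. Every solution eventually remains in a region $|\eta|\le\bar\eta$, where $\bar\eta\ge1$ depends only on $\kappa$, $y$ and $K$.
3. In that region, with $\gamma=R^T\nabla\Psi(\check f)$,
$$\begin{aligned}\dot{\check f}&=\tfrac12\varepsilon^2\,\check f\otimes(RJ^{-1}\eta+\Delta_1),\\ \dot\eta&=A(\nu)\eta-J^{-1}\gamma+\Delta_2+\tau/\varepsilon^2.\end{aligned} \tag{13}$$
The functions $\Delta_i(t,\check f,\eta)$ vanish at the target points. They and their first derivatives in $(\check f,\eta)$ are $O(\mu)$.

### C. Trapping near a Critical Point

The restoring term in (13) carries a factor $J^{-1}$. As for the regulators with inverse-inertia gains in [6], [7], we use squared momentum in place of kinetic energy. Let
$$W=\varepsilon^{-2}\Psi(\check f)+\tfrac12|\eta|^2+b\,\eta^T\gamma.$$
The terms $\pm\gamma^TJ^{-1}\eta$ cancel in $\dot W$, and $\dot\gamma=-\nu\times\gamma+O(|\eta|+\mu)$. By (12),
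$$\dot W\le-\tfrac12|\eta|^2-b|\gamma|^2+b\,O\big(|\eta||\gamma|+|\eta|^2\big)+O(\mu).$$
For a small fixed $b>0$, this gives
$$\dot W\le-c\big(|\eta|^2+|\gamma|^2\big)+O(\mu). \tag{14}$$

Let $\ell$ be twice the spherical distance from $\check f$ to the critical set of $\Psi$. By nondegeneracy, $|\gamma|$ is comparable to $\ell$. Fix a small $\rho>0$, and then take $\mu$ small compared with $\rho^4$. Then $\dot W\le-c\ell^2$ whenever $\ell\ge\rho^2$. Since $W$ is bounded, every solution has $\ell\le\rho^2$ at arbitrarily late times.

Consider an excursion from $\{\ell\le\rho^2\}$ that reaches $\ell=\rho$. The speed of $\check f$ is $O(\varepsilon^2)$, so the excursion spends a time at least $c\rho/\varepsilon^2$ in $\{\ell\ge\rho/2\}$. It therefore lowers $\varepsilon^2W$ by at least $c\rho^3$.

At each end of the excursion, $\varepsilon^2W$ is within $O(\rho^4+\mu^2)$ of the value of $\Psi$ at the nearest critical point. For small $\rho$, that critical value must therefore strictly decrease. Only finitely many such excursions can occur.

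Hence $\check f$ eventually stays near one critical point $\check f_*$. That is, $\check f=\check f_*\otimes\exp(x/2)$ with $|x|\le\rho$. Then $\frac{d}{dt}|\eta|\le-\frac12|\eta|+O(\rho)$, so the solution eventually remains in the convex set
$$\mathcal N=\{|x|\le\rho,\ |\eta|\le c_1\rho\},$$
where $c_1$ is independent of $\rho$.

### D. Perturbation Dynamics near a Critical Point

Let $H$ be the Hessian of $\Psi$ at $x=0$, which is nonsingular. Let $z=(\tilde x,\tilde\eta)$ be the difference of two solutions in $\mathcal N$. The disturbance cancels, and the mean value theorem gives
$$\begin{aligned}\dot{\tilde x}&=\varepsilon^2\big(RJ^{-1}\tilde\eta+O(\rho|z|)\big),\\ \dot{\tilde\eta}&=A(\nu)\tilde\eta-J^{-1}R^TH\tilde x+O(\rho|z|).\end{aligned}$$
Define
$$Q=\tfrac12\varepsilon^{-2}\tilde x^TH\tilde x+\tfrac12|\tilde\eta|^2+b\,\tilde\eta^TR^TH\tilde x.$$
Repeat the computation leading to (14), with $R^TH\tilde x$ in place of $\gamma$. The factor $\varepsilon^{-2}$ cancels against $\varepsilon^2$, so the remainders contribute $O(\rho|z|^2)$. Choosing first $b$, then $\rho$, and then $\mu$ small enough, we obtain at each critical point
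$$\dot Q\le-c|z|^2. \tag{15}$$

*Critical points that are not minima.* Here $H$ has an eigenvector $u$ with a negative eigenvalue. For an integer $t_1$, let $Z$ be the closed set of states at time $t_1$ whose solutions remain in $\mathcal N$ thereafter.

Suppose that two points of $Z$ differ by a nonzero multiple of $(u,0)$. Then $Q(t_1)<0$. By (15), $Q\le Q(t_1)$ afterwards, which keeps $|z|$ away from zero. So $Q\to-\infty$, which is impossible in $\mathcal N$.

Thus $Z$ meets each line parallel to $(u,0)$ at most once, and has measure zero by Fubini's theorem. The flow from any earlier initial time is a diffeomorphism onto its image, so the preimage of $Z$ also has measure zero. Taking the union over $t_1$ and over these critical points, we find that almost every solution is trapped at a minimum. A related robustness analysis of unstable equilibria appears in [16].

*Minima.* Here $H$ is positive definite. For small $b$, $Q$ is comparable to $\varepsilon^{-2}|\tilde x|^2+|\tilde\eta|^2$. The origin is a target point, where the $\Delta_i$ vanish. We may therefore apply the same computation to $z=(x,\eta)$, now retaining the disturbance. With $D=\sup|\tau|/\varepsilon^2$,
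$$\dot Q\le-c|z|^2+O(D|z|)\le-c\,\varepsilon^2Q+O(D^2).$$

If $\tau=0$, solutions starting sufficiently close to the origin remain in $\mathcal N$, and every solution remaining in $\mathcal N$ decays at rate $c\varepsilon^2$. By Lemma 5, so does $(r,\tilde\omega)$. This proves (a).

In general, $\limsup Q=O(D^2/\varepsilon^2)$. Hence $\limsup|x|=O(D)$, and so $\limsup|r|=O(D)$. This proves (b). Enlarging $C$ to absorb the constants and restoring the units completes the proof of Theorem 4. ∎

## V. Comparison of the Design with the Limits

Write $\bar K=\max_\theta\|K'(\theta)\|\ge1$ and $\Gamma_0=\min\{j\bar a,k\bar\nu\}$.

**Corollary 6.** Fix a damping $k\ge C^2j\bar\nu$. Consider all laws (5), periodic or not, that track every admissible reference of every admissible body almost globally.

(a) The infimum $\Gamma_*$ of their gains satisfies
$$\frac{\Gamma_0}{3\kappa^2}\le\Gamma_*\le C^2\bar K\,\Gamma_0.$$

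(b) Let $C^2\bar K\Gamma_0\le\Gamma\le k^2/(4j)$. The supremum $\lambda_*$ of the rates that they can guarantee with gain at most $\Gamma$ satisfies
$$\frac{1}{C^3\bar K^2}\,\frac{j\Gamma^2}{k^3}\le\lambda_*\le4\,\frac{j\Gamma^2}{k^3}.$$

*Proof.* Theorem 2 gives the lower bound in (a), and Theorem 3 gives the upper bound in (b). With $\Omega=Ck/j$, every $g\in[C^2\Gamma_0,\,k^2/j]$ satisfies (9). The law (8) then has gain $g\bar K$ and rate $jg^2/(C^3k^3)$. Take $g=C^2\Gamma_0$ for (a) and $g=\Gamma/\bar K$ for (b). ∎

When $j\bar a\le k\bar\nu$, the attitude gain must therefore be of the order of the torque that accelerates the reference, and that order is enough. The oscillating torque need not be large.

The design has two further consequences.

*The feedforward can be dropped at the cost of a small error.* Let $\bar a<\infty$, $\Omega=Ck/j$ and $g=k^2/j$. Omitting $n_d$ from (8) amounts to a disturbance of size at most $j(\bar a+\bar\nu^2)$. For large $k$, Theorem 4(b) gives
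$$\limsup|r|\le C^3j^2(\bar a+\bar\nu^2)/k^2$$
from almost every initial state. This controller is linear in all its inputs and uses nothing about the body beyond (2).

*The attitude sensor need not be aligned.* For any fixed orthogonal $N\times N$ matrix $U$, the matrix $KU$ satisfies (7) and has the same harmonics and norm as $K$. The proof uses no other property of $K$. Theorem 4 therefore holds unchanged if the controller receives $Ur$ with $U$ unknown. This covers any fixed mounting rotation of the attitude sensor and any ordering or sign convention for its components, provided the reference is expressed in the same way.

## VI. Conclusion

Nonlinear feedback is not needed for almost global attitude tracking when the reference rate and the inertia obey known bounds. A linear controller must vary with time, and no single one can track all trajectories. For PD laws with sufficient damping, the periodic law (8) achieves the least gain and, in the range of Corollary 6, the best rate, up to constant factors.

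We have not computed the constant $C$, and we claim no numerical performance advantage over nonlinear designs. The exact gain threshold, and exact rejection of constant disturbances by a linear periodic law with integral action, are left open.

## References

[1] Y. B. Mitikiri, "Globally stable attitude control along neutrally stable trajectories," arXiv:2504.03222.

[2] J. T.-Y. Wen and K. Kreutz-Delgado, "The attitude control problem," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[3] N. A. Chaturvedi, A. K. Sanyal and N. H. McClamroch, "Rigid-body attitude control," *IEEE Control Syst. Mag.*, vol. 31, 2011.

[4] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[5] E. Espíndola and Y. Tang, "A novel four-DOF Lagrangian approach to attitude tracking for rigid spacecraft," arXiv:2202.05227.

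[6] R. E. Mortensen, "A globally stable linear attitude regulator," *Int. J. Control*, vol. 8, 1968.

[7] B. Wie, H. Weiss and A. Arapostathis, "Quaternion feedback regulator for spacecraft eigenaxis rotations," *J. Guid. Control Dyn.*, vol. 12, 1989.

[8] D. E. Chang, "Controller design for systems on manifolds in Euclidean space," arXiv:1710.02780.

[9] C. Zhao, J. Zhu and L. Guo, "On global regulatability of robot manipulators by classical PID," arXiv:2609.01207.

[10] P. L. Kapitza, "Dynamic stability of a pendulum when its point of suspension vibrates," *Zh. Eksp. Teor. Fiz.*, vol. 21, 1951.

[11] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, vol. 41, 2002.

[12] S. Martínez, J. Cortés and F. Bullo, "Analysis and design of oscillatory control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[13] R. Suttner, "Extremum seeking control for fully actuated mechanical systems on Lie groups in the absence of dissipation," *Automatica*, 2023.

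[14] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[15] J. W. Simpson-Porco and F. Bullo, "Contraction theory on Riemannian manifolds," *Syst. Control Lett.*, vol. 65, 2014.

[16] D. Angeli and L. Praly, "Stability robustness in the presence of exponentially unstable isolated equilibria," *IEEE Trans. Autom. Control*, vol. 56, 2011.

## Appendix

### A. Derivation of the Slow Dynamics (Lemma 5)

The restoring term has size $\varepsilon^2$, while the vibration has size $\varepsilon$. We must remove the vibration with an error $O(\mu\varepsilon^2)$, however small $\varepsilon$ is.

*Two periodic matrices.* Consider the $3\times N$ matrices whose entries are zero-mean trigonometric polynomials of degree at most that of $K$. They form a finite-dimensional space on which $d/d\theta$ is invertible. For $|v|\le1$ and small $\delta$, a Neumann series therefore solves
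$$\begin{aligned}P'+\delta\big(P\Lambda(v)-A(v)P\big)&=K',\\ S'+\delta\big([v\times]S+S\Lambda(v)\big)&=J^{-1}P\end{aligned}$$
in this space. The solutions satisfy $P=K+O(\delta)$ and $S=O(1)$, and their derivatives in $v$ are $O(\delta)$.

Evaluate them at $\theta=\Omega t$. Take $v=\nu(t)$ if $\delta\bar a\le\bar\nu$, and $v=0$ otherwise. In the first case, differentiation through $v$ contributes $O(\delta\bar a)$. In the second, replacing $v$ by $\nu$ in the coefficients contributes $O(\bar\nu)$. In both cases,
$$\begin{aligned}\dot P&=\Omega K'+A(\nu)P-P\Lambda(\nu)+O(\sigma),\\ \delta\big(\dot S+[\nu\times]S+S\Lambda(\nu)\big)&=J^{-1}P+O(\sigma).\end{aligned} \tag{16}$$
The remainders depend only on time.

*Momentum.* Put $h=m-\varepsilon Pr$ and write $Y=Y(\check q)$. From (11) and (16),
$$\dot h=A(\nu)h+m\times J^{-1}m-\varepsilon PYJ^{-1}m+O(\varepsilon\sigma)\,r+\tau. \tag{17}$$
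We have $h^T(m\times J^{-1}m)=\varepsilon h^T(Pr\times J^{-1}m)$. Hence (10) and (12) give, on the whole state space,
$$\tfrac12\tfrac{d}{dt}|h|^2\le-\tfrac12|h|^2+O\big(\varepsilon|h|^2+\varepsilon^2|h|\big).$$
For small $\mu$, all solutions therefore exist for all forward time. Moreover, $\eta_0=h/\varepsilon^2$ eventually remains in a ball of radius $O(1)$. Let $\bar\eta$ be that radius plus one.

From now on we work in $|\eta_0|\le\bar\eta+1$. Each remainder below is built from smooth functions of $(\check e,\check p,\eta_0)$ and time-dependent coefficients of the indicated size. Its bound therefore also holds for its first derivatives in $(\check e,\eta_0)$.

Substituting $m=\varepsilon(Pr+\varepsilon\eta_0)$ in (17) gives
$$\dot\eta_0=A(\nu)\eta_0+F(\Omega t,\check e,\check p)+O(\mu)+\tau/\varepsilon^2,$$
where
$$F=Kr\times J^{-1}Kr-KYJ^{-1}Kr.$$
The first term of $F$ has mean zero, by the second identity in (7) and the symmetry of $J$. The first identity in (7), together with (3), then gives
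$$\langle F\rangle=-J^{-1}Y^Tr=-J^{-1}R^T\nabla\Psi(\check e).$$
Let $F_1$ be the zero-mean antiderivative of $F-\langle F\rangle$ in $\theta$, and define $\eta=\eta_0-\delta F_1$. Since $\dot{\check e}$ and $\dot{\check p}$ are $O(1)$,
$$\dot\eta=A(\nu)\eta-J^{-1}R^T\nabla\Psi(\check e)+O(\mu)+\tau/\varepsilon^2. \tag{18}$$

*Attitude.* Put $s=\varepsilon\delta RSr$ and $\check f=\check e\otimes\exp(-s/2)$. Using (11), (16) and $m=O(\varepsilon)$, we find
$$\dot s=\varepsilon RJ^{-1}Pr+O(\varepsilon\sigma+\varepsilon^2\delta).$$
Since $s=O(\varepsilon\delta)$ and both $m$ and $\dot s$ are $O(\varepsilon)$,
$$2\check f^{-1}\otimes\dot{\check f}=RJ^{-1}m-\dot s+O(\varepsilon^2\delta)=\varepsilon^2\big(RJ^{-1}\eta+O(\mu)\big). \tag{19}$$

*The change of variables.* The map $\check e\mapsto\check f$ is within $O(\varepsilon\delta)$ of the identity in $C^1$, so it is a diffeomorphism of $S^3$. At fixed $\check e$, the map $m\mapsto\eta$ is affine and invertible. The Lipschitz bounds follow from the formulas. Replacing $\nabla\Psi(\check e)$ by $\nabla\Psi(\check f)$ in (18) costs $O(\mu)$ in $C^1$, so (18) and (19) give (13).

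Finally, $s$ and $F_1$ vanish when $r=0$, so the target points are fixed. They are equilibria when $\tau=0$, and the $\Delta_i$ do not depend on $\tau$. Hence the $\Delta_i$ vanish there. ∎
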